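# Template-free Synthesis of Polynomial Programs: Decidable for Convex Specifications, Σ¹₂-complete in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based synthesis of polynomial programs starts from a sketch, which fixes the control flow and the degrees of the missing expressions. We study the problem with no sketch at all. Given a pre-condition and a post-condition in real arithmetic, is there an imperative polynomial program, with loops, real coefficients and exact arithmetic, that terminates on every admissible input and meets the post-condition?

We give a sound, complete and terminating synthesis algorithm for a class of specifications that we call *straight*. It contains all specifications with one output. It also contains all specifications whose post-condition, in disjunctive normal form, uses only strict inequalities and non-strict inequalities that are concave in the outputs. The algorithm needs no template, degree bound or boundedness assumption, and it returns inductive invariants with the program.

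We then show that one non-concave, non-strict quadratic inequality makes the problem Σ¹₂-complete. This holds for a single input in [0,1] and a fixed number of outputs in [−1,1]. If the coefficients of the program must be rational, the problem is Π¹₁-complete. We also construct a realizable specification for which the coefficients of every correct program, used as oracles, decide first-order arithmetic.

## 1 Introduction

***Program Synthesis.*** In its original form, synthesis takes a logical specification and asks for any program that meets it. The first question about a specification logic and a programming language is therefore whether the existence of such a program can be decided.

***Short History.*** Büchi and Landweber [5] answered this question positively for finite-state programs. Complete procedures also exist for linear arithmetic [13]. For richer settings, the usual remedy is to ask the programmer for a sketch [19].

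Goharshady, Hitarth, Mohammadi and Motwani [10] developed this approach for polynomial programs over the reals. They showed that filling a sketch, including its invariants, is decidable. They also gave a reduction to quadratic programming that is complete at sufficiently high degree, assuming boundedness and strong positivity. They ask for which families of programs sound, complete and efficient synthesis is possible.

Their guarantees are relative to the sketch. If no filling exists, the specification may be unrealizable, or the sketch may simply be wrong. Rice's theorem does not tell us whether these cases can be distinguished, because the input is a formula of a decidable logic rather than a program.

***Our Setting.*** We keep the programming language and the assertions of [10] and remove the sketch. We require total correctness, since a non-terminating loop is partially correct for every specification.

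**Example 1.1.** The benchmark *SquareRootApproximation* of [10] has inputs $a,\mathit{err}$, output $q$, and specification

$$\text{pre: } a\ge1\wedge \mathit{err}\ge0,\qquad \text{post: } a-\mathit{err}\le q^2\le a .$$

Our algorithm reports that no terminating polynomial program meets it, and locates the obstruction on the half-line $\mathit{err}=0$. With the pre-condition $a\ge 1\wedge\mathit{err}>0$, it returns a bisection program and its invariants.

***Our Contributions.***

- *Algorithm.* For straight specifications, defined in Section 2, we decide realizability and synthesize a terminating, inductively valid program whenever any correct program exists (Theorem 3.5).
- *Complexity.* The general problem is Σ¹₂-complete, and Π¹₁-complete for programs with rational coefficients (Theorem 4.7). Thus neither the realizable nor the unrealizable specifications can be enumerated. In particular, no sound procedure that tries larger and larger templates succeeds on every realizable specification.
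- *A narrow boundary.* Our hard post-conditions are conjunctions of non-strict quadratic inequalities, all but one of which are concave in the outputs. Without that one inequality, they would fall within the scope of our algorithm.
- *Non-computable coefficients.* A solvable sketch with rational data always has an algebraic filling, by Tarski's theorem. Without a sketch, some realizable specifications have no correct program with computable coefficients (Corollary 4.8).

***Novelty.*** Diophantine encodings give quantifiers over integers. Our lower bound needs two further quantifiers over infinite sequences. The universal one comes from the real input. The existential one comes from the coefficients of the program, which the specification cannot mention. We gain access to them through Faltings' theorem: on generic inputs, a given program can output only finitely many points of the curve $u^4+v^4=1$.

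***Limitations.*** All results concern exact real arithmetic and exact satisfaction of the post-condition. The algorithm uses quantifier elimination and Gröbner bases. We make no efficiency claim for it and have not implemented it. The number of outputs in the lower bound is a large constant, and we leave the case of two outputs open.

***Related Works.***

- *Synthesis for non-linear arithmetic.* The methods of [10] and [6] search within templates. Akshay, Chakraborty, Govind and Joshi [1] synthesize programs over the rationals from polynomial specifications, completely for subclasses and soundly in general. Our programs must be correct on all real inputs.
- *Diophantine undecidability.* Denef [7] proved that Hilbert's tenth problem is undecidable over rational function fields with real constants. Section 4.2 adapts his use of elliptic curves and sums of squares. The passage to the analytical hierarchy and to compact, almost convex specifications is, to our knowledge, new.
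- *Points in convex sets.* Our algorithm repeatedly replaces an affine subspace by the part of it that a program can reach. This idea comes from algorithms for integer and rational points in a single convex set [12, 17]. We carry it out with polynomial maps and for families of sets.

***Organization.*** Section 2 defines the problem. Section 3 presents the algorithm and proves it sound and complete. Section 4 determines the complexity of the general problem.

## 2 Template-free Synthesis of Polynomial Programs

***Programs.*** As in [10], a *polynomial program* has finitely many real variables. It is built from assignments, sequencing, conditionals and while loops. Right-hand sides are polynomials with real coefficients, and guards are Boolean combinations of polynomial inequalities.

The inputs $x=(x_1,\dots,x_n)$ are read-only. All other variables, including the outputs $y=(y_1,\dots,y_m)$, start at $0$. A program *with division* may also divide one variable by another, and fails if it divides by zero. Programs have no division unless we say otherwise.

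A program annotated with loop invariants is *inductively valid* if each path between consecutive annotations, including the pre- and post-condition, takes states satisfying the first annotation to states satisfying the second.

***Specifications.*** A specification is a pair $(\varphi(x),\psi(x,y))$ of quantifier-free formulas of real arithmetic with rational coefficients. We write

$$R(x)=\{y\in\mathbb R^m:\psi(x,y)\}.$$

A program *realizes* the specification if, for every $x\models\varphi$, it terminates with $y\in R(x)$.

***TFSP.*** The *Template-Free Synthesis problem for Polynomial programs* asks whether a given specification is realized by some program.

***Straight Specifications.*** A set $F\subseteq\mathbb R^m$ is *straight* if, for every affine subspace $L$, one of the following holds:

- $F\cap L$ has non-empty interior in $L$; or
- $F\cap L$ is covered by finitely many proper affine subspaces of $L$.

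A specification is straight if $R(x)$ is straight for every $x\models\varphi$.

**Lemma 2.1.** *Every finite union of sets of the form $F\cap O$, with $F$ convex and $O$ open, is straight.*

*Proof.* Straightness is preserved by finite unions, so consider one set $F\cap O$. If the convex set $F\cap L$ has empty interior in $L$, it is empty or lies in a proper affine subspace of $L$. Otherwise, its interior is dense in it. Then $F\cap O\cap L$ is empty or has non-empty interior in $L$. ∎

The lemma covers all specifications with one output and all specifications with finite sets $R(x)$. It also covers every disjunction of conjunctions of inequalities $g>0$, with $g$ arbitrary, and $g\ge0$, with $g$ concave in $y$. The dependence on $x$ is unrestricted.

The next lemma describes what a program can output. Its first part is standard for real-number machines [3]. Call a polynomial *small* if its coefficients are dyadic rationals whose absolute values sum to at most $1$.

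**Lemma 2.2.** *Let $c$ be a finite tuple of reals.*

1. *If all coefficients of a program occur in $c$, then its outputs on input $x$ lie in the ring $\mathbb Z[c,x]$. With division, they lie in the field $\mathbb Q(c,x)$.*
2. *Suppose that the entries of $c$, and of every $x\models\varphi$, lie in $[-1,1]$. Suppose that for every $x\models\varphi$ there is a tuple $p$ of small polynomials with $p(c,x)\in R(x)$. Then the specification is realized by a program whose variables stay in $[-1,1]$ and whose coefficients are rational or occur in $c$.*

*Proof.* Part 1 follows by induction on the length of a run.

For Part 2, take a counter machine that lists all tuples $p$ of small polynomials and spells out each $p_j$, without cancellation, as a sum of terms $\pm2^{-N}\cdot\text{monomial}$. We simulate it by storing a counter value $k$ as $2^{-k}$, and the control state in $0/1$ variables.

One further variable builds the current term from $1$, by multiplying by $1/2$ and by entries of $c$ and $x$. The term is then added to or subtracted from $y_j$. All partial sums lie in $[-1,1]$. After each tuple, the program stops if $\psi(x,y)$ holds and resets $y$ otherwise. ∎

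## 3 Our Algorithm for Straight Specifications

### 3.1 An Illustration and Overview of the Algorithm

Let $\mathbb A$ be the field of real algebraic numbers. A *family* is a tuple $P=(p_0;p_1,\dots,p_r)$ of polynomial maps in $\mathbb A[x]^m$. It describes a set of candidate solutions and, at each input, an affine subspace:

$$[P]=p_0+\sum_{i=1}^r\mathbb R[x]\,p_i,\qquad L_P(x)=p_0(x)+\sum_{i=1}^r\mathbb R\,p_i(x).$$

We say that $P$ *solves* $x$ if $R(x)\cap L_P(x)$ has non-empty interior in $L_P(x)$. In that case, a loop can find an output by bisection.

The algorithm starts with the family of all polynomial maps. Where the current family does not solve the input, straightness confines the correct outputs to finitely many hyperplanes. Their coefficients are algebraic functions of the input. The algorithm computes the polynomial maps that lie in each hyperplane and continues with these smaller families.

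**Example 3.1.** Let $\varphi$ be $x>0$, and let $\psi$ be

$$y_1^2=xy_2^2\ \wedge\ y_1\ge0\ \wedge\ 0\le y_2\le1 .$$

Then $R(x)$ is a segment of the line $y_1=\sqrt x\,y_2$. The only polynomial map in this line is $(0,0)$. The corresponding family solves every input, although it meets the segment only at an endpoint. If we require $y_2\ge1/2$, it solves no input and the specification is unrealizable.

### 3.2 Mathematical Toolkit

***Cells.*** A *cell* is a cell of a cylindrical algebraic decomposition over $\mathbb A$ with real-analytic sections. It is a connected analytic manifold in which the points with coordinates in $\mathbb A$ are dense. We use the following standard facts [2, 4]:

- Quantifier elimination, semialgebraic choice and dimension are effective over $\mathbb A$.
- Given a semialgebraic set and finitely many semialgebraic maps on it, one can partition the set into cells on which the maps are analytic.
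- If a finite product of analytic functions vanishes on a non-empty open subset of a cell, then one factor vanishes on the whole cell.

**Lemma 3.2.** *Straightness of a specification is decidable. For a straight specification, one can compute a number $N$ such that $N$ subspaces always suffice in the definition.*

*Proof.* Describe $L$ by a point and $m$ spanning vectors. Compute a cylindrical decomposition of the set $\{(x,L,y):y\in R(x)\cap L\}$, with the coordinates $y$ last. Let $N$ be its number of cells.

Each set $R(x)\cap L$ is then a union of at most $N$ connected analytic manifolds. If it is covered by finitely many hyperplanes of $L$, each of these manifolds lies in one of them, so $N$ hyperplanes suffice. With $N$ fixed, straightness is a first-order sentence. ∎

For $h=(h_0,\dots,h_m)$ and $y\in\mathbb R^m$, write $h\langle y\rangle=h_0+h_1y_1+\dots+h_my_m$.

**Lemma 3.3.** *Let $C$ be a cell, $P$ a family, and $h:C\to\mathbb R^{m+1}$ an analytic semialgebraic map defined over $\mathbb A$. One can decide whether the set*

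$$\{p\in[P]: h(x)\langle p(x)\rangle=0\text{ for all }x\in C\}\tag{1}$$

*is empty. If it is not, one can compute a family $P'$ such that it equals $[P']$.*

*Proof.* Let $\Gamma$ be the graph of $h$. Let $J\subseteq\mathbb A[x,H_0,\dots,H_m]$ be the ideal of polynomials vanishing on $\Gamma$. It is prime by analyticity, and its dimension is $\dim C$ [4, §2.8].

Every prime ideal of this dimension that vanishes on $\Gamma$ equals $J$. Primality and dimension are decidable [9], and so is vanishing on $\Gamma$. Hence we can find generators of $J$ by enumeration.

The real polynomials vanishing on $\Gamma$ form the ideal $J\otimes_{\mathbb A}\mathbb R$. To see this, write such a polynomial as $\sum\kappa_jg_j$, where the reals $\kappa_j$ are linearly independent over $\mathbb A$ and the $g_j$ have coefficients in $\mathbb A$. Each $g_j$ vanishes at the $\mathbb A$-points of $\Gamma$, which are dense.

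Let $H'=(H_1,\dots,H_m)$. Let $M$ be the kernel of the $\mathbb A[x]$-linear map

$$\mathbb A[x]^{r+1}\to\mathbb A[x,H]/J,\qquad \lambda\mapsto\lambda_0H_0+\sum_{i=0}^r\lambda_i\,(H'\cdot p_i).$$

It can be computed by a syzygy computation followed by elimination of $H$ [11]. Kernels commute with extension of the ground field. So the set (1) consists of the maps $\sum\lambda_ip_i$ with $\lambda\in M\otimes_{\mathbb A}\mathbb R$ and $\lambda_0=1$.

Such a $\lambda$ exists if and only if the coordinates $\lambda_0$ of the elements of $M$ generate the unit ideal. In that case, compute one element of $M$ with $\lambda_0=1$, and generators of the submodule given by $\lambda_0=0$. Their images under $\lambda\mapsto\sum\lambda_ip_i$ form $P'$. ∎

### 3.3 Details of the Algorithm

The algorithm maintains a semialgebraic set $\Omega$ of unsolved inputs. Initially, $\Omega=\{x:\varphi(x)\}$.

***Step 1: Decomposing the Inputs.*** If $\Omega$ is empty, go to Step 4. Otherwise, let $k=\dim\Omega$ and partition $\Omega$ into cells. Run Step 2 on each $k$-dimensional cell with the family $(0;e_1,\dots,e_m)$, where the $e_i$ are the unit vectors.

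***Step 2: Refining a Family.*** This step is recursive. It takes a $k$-dimensional cell $C$ and a family $P$.

1. Compute the set $Y$ of all $x\in C$ solved by $P$, and record the *piece* $(Y,P)$.
2. For $x\in C\setminus Y$, choose $h^1(x),\dots,h^N(x)\in\mathbb R^{m+1}$ semialgebraically. We require that none of the functions $h^j(x)\langle\cdot\rangle$ vanishes identically on $L_P(x)$, and that their zero sets cover $R(x)\cap L_P(x)$. This is possible by Lemma 3.2, padding with the constant function $1$.
3. Partition $C\setminus Y$ into cells on which all the $h^j$ are analytic.
4. For each $k$-dimensional cell $C'$ of this partition and each $j$, apply Lemma 3.3 to $C'$, $P$ and $h^j$. If it returns a family $P'$, run Step 2 on $(C',P')$.

***Step 3: Checking the Remainder.*** Remove the sets $Y$ of all recorded pieces from $\Omega$. If $\Omega$ still has dimension $k$, report that the specification is unrealizable. Otherwise, return to Step 1.

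***Step 4: Generating the Program.*** The program first uses conditionals to select a piece $(Y,P)$ with $x\in Y$. For this piece, define

$$\Lambda(x)=\Big\{\lambda\in\mathbb R^r: p_0(x)+\sum_{i=1}^r\lambda_ip_i(x)\in R(x)\Big\}.$$

Let $G(x,\lambda,\delta,\varepsilon)$ be a quantifier-free formula equivalent to

$$\exists\mu\ \Big(\|\mu-\lambda\|_\infty\le\delta\ \wedge\ \forall\nu\,\big(\|\nu-\mu\|_\infty\le\varepsilon\Rightarrow\nu\in\Lambda(x)\big)\Big).$$

The code for the piece is as follows. The choice of $s$ abbreviates a finite sequence of conditionals.

```
λ = 0;  δ = 1;  ε = 1;
@invariant: true
while (not G(x, λ, δ, ε)) { δ = 2·δ;  ε = ε/2; }
@invariant: G(x, λ, δ, ε)
while (δ > ε) {
    δ = δ/2;
    λ = λ + δ·s, for the first s in {-1,1}^r with G(x, λ + δ·s, δ, ε);
}
y = p_0(x) + λ_1·p_1(x) + ... + λ_r·p_r(x);
```

### 3.4 Soundness and Completeness

**Lemma 3.4.** *Step 2 terminates. Suppose it is run on $(C,P)$, and that some $p\in[P]$ satisfies $p(x)\in R(x)$ on a non-empty open subset $U$ of $C$. Then $U$ meets a piece recorded by this call or its recursive calls.*

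*Proof.* In a recursive call, $L_{P'}(x)$ lies in $L_P(x)$ and in the zero set of $h^j(x)\langle\cdot\rangle$, for every $x\in C'$. Its dimension is therefore smaller than that of $L_P(x)$. So the recursion has at most $m+1$ levels.

We prove the second claim by induction over the recursion. If $U$ meets $Y$, we are done. Otherwise, $U$ meets a $k$-dimensional cell $C'$ of $C\setminus Y$. The product $\prod_j h^j(x)\langle p(x)\rangle$ vanishes on $U\cap C'$, so one factor vanishes on all of $C'$. Hence $p\in[P']$ for the corresponding family. The induction hypothesis applies to $(C',P')$ and $U\cap C'$. ∎

**Theorem 3.5 (Soundness and Completeness).** *On every straight specification, the algorithm terminates and decides TFSP. If the specification is realizable, it returns a realizing program with real algebraic coefficients, together with invariants that make it inductively valid.*

*Proof.* The dimension of $\Omega$ drops each time the algorithm returns to Step 1. Together with Lemma 3.4, this gives termination.

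Suppose that the algorithm reports unrealizability. Then some $k$-dimensional cell $C$ from the last run of Step 1 has a non-empty open subset $U_0$ that meets no recorded piece.

Assume that a program with coefficients $c$ realizes the specification. By Lemma 2.2, $U_0$ is covered by the semialgebraic sets $\{x\in C:p(x)\in R(x)\}$, where $p$ ranges over the countably many polynomial maps with coefficients in $\mathbb Z[c]$. A semialgebraic subset of $C$ with empty interior is nowhere dense. By Baire's theorem, one of these sets therefore contains a non-empty open subset of $U_0$. This contradicts Lemma 3.4.

Now suppose that the algorithm reaches Step 4. Then the pieces cover the pre-condition. The invariant $G$ holds when the first loop exits. The second loop preserves it, because a cube is the union of its $2^r$ half-size subcubes. When that loop exits, we have $\|\lambda-\mu\|_\infty\le\delta\le\varepsilon$ for a witness $\mu$ of $G$. Thus $\lambda\in\Lambda(x)$ and $y\in R(x)$. This proves inductive validity.

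Finally, $\Lambda(x)$ has non-empty interior, because $P$ solves $x$. Let $j\ge0$ be least such that $\Lambda(x)$ contains a closed cube of radius $2^{-j}$ with center in $[-2^j,2^j]^r$. The first loop stops after $j$ iterations and the second after $2j$. ∎

## 4 Σ¹₂-completeness of the General Problem

Call a specification *almost convex* if it has the following form:

- It has one input, with pre-condition $0\le x\le1$.
- Its post-condition is a conjunction of inequalities $g(x,y)\ge0$ of total degree at most two, which confine the outputs to $[-1,1]$.
- All but one of the polynomials $g$ are concave in $y$.

We first work with a more convenient notion. A *system* is an existential formula of real arithmetic with rational coefficients. It *holds in* a subfield $F\subseteq\mathbb R$ if its quantified variables can be given values in $F$ that satisfy it. For $K\subseteq\mathbb R$ and $x\in\mathbb R$, we write $K(x)$ for the subfield they generate. Section 4.4 turns systems into almost convex specifications.

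### 4.1 Mathematical Toolkit

We use the following classical results.

- **Lüroth.** If $x$ is transcendental over $K$, then every $K(x)$-point of a curve of positive genus over $K$ is a $K$-point.
- **Faltings [8].** A curve of genus at least two has finitely many points over any finitely generated extension of $\mathbb Q$.
- **Pourchet [15].** A function in $\mathbb Q(T)$ that is non-negative wherever it is defined on $\mathbb R$ is a sum of five squares in $\mathbb Q(T)$.
- **Davis, Putnam, Robinson and Matiyasevich [14].** Every recursively enumerable set of tuples of positive integers is a projection of the set of positive integer zeros of an integer polynomial.
- **Normal form [16].** For every Σ¹₂ set $S$ of positive integers, there is a decidable relation $\Phi$ such that $e\in S$ if and only if the set

$$W_e=\big\{\alpha\in\{0,1\}^{\mathbb N}:\ \forall\beta\in\mathbb N^{\mathbb N}\ \exists n\ \ \Phi(e,\alpha|n,\beta|n)\big\}\tag{2}$$

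  is non-empty. Here $\alpha|n$ is the prefix of length $n$. If $S$ is Π¹₁, then $\Phi$ can be chosen independent of $\alpha$.

By spreading $\alpha$ over the even positions, we may and do assume that $\Phi$ ignores the odd positions of $\alpha$.

The next lemma is due to Denef [7]. We include its short proof.

**Lemma 4.1.** *Let $f(T)=T^3+T+1$. If $X,Y\in\mathbb R(T)$ satisfy $f(T)Y^2=f(X)$, then $\lim_{T\to\infty}X/T$ is $0$ or $1/n^2$ for a positive integer $n$. Every value $1/n^2$ is attained by a solution $X_n,Y_n\in\mathbb Q(T)$.*

*Proof.* The elliptic curve $E:V^2=f(T)$ has the non-integral $j$-invariant $6912/31$. So its endomorphism ring is $\mathbb Z$ [18].

The map $(T,V)\mapsto(X(T),V\,Y(T))$ extends to a morphism $E\to E$, which has the form $Q\mapsto nQ+Q_0$. If $Q_0$ is not the point at infinity, then $X$ has a finite limit as $T\to\infty$. Otherwise $n\ne0$, and the multiplication formulas give $X/T\to1/n^2$.

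Conversely, multiplication by $n$ has the form above and is defined over $\mathbb Q$. ∎

### 4.2 Encoding Recursively Enumerable Open Sets

***Constants.*** Let $\mathrm{Const}(r)$ be the system $\exists s\ \ r^2=s^3-2$. If $x$ is transcendental over $K$ and $\mathrm{Const}(r)$ holds in $K(x)$, with $r\in K(x)$, then $r\in K$ by Lüroth's theorem.

Let $D$ be the set of rationals $r$ for which $\mathrm{Const}(r)$ holds in $\mathbb Q$. This set is decidable. It is also dense in $\mathbb R$, because the real points of this elliptic curve form a circle group in which $(s,r)=(3,5)$ has infinite order.

***Approximate Integers.*** Let $\mathrm{Near}(x,r,\eta)$ assert the existence of $q,\kappa,T,X,Y,\omega,\sigma_1,\dots,\sigma_5$ such that $r,\eta,q,\kappa$ all satisfy $\mathrm{Const}$ and

$$r>0,\qquad 0<\eta\le\tfrac14,\qquad T=x+q,\qquad f(T)Y^2=f(X),\qquad T(1+\omega)=r^2X,$$

$$\eta^2+\frac{\kappa}{1+T^2}-\frac{\omega^2}{1+\omega^2}=\sigma_1^2+\dots+\sigma_5^2 .\tag{3}$$

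The denominators in (3) are positive and can be cleared.

**Lemma 4.2.**

1. *Let $x$ be transcendental over $K$, and let $r,\eta\in K(x)$. If $\mathrm{Near}(x,r,\eta)$ holds in $K(x)$, then $|r-n|\le4\eta r$ for some positive integer $n$.*
2. *Let $n$ be a positive integer. Let $r,\eta\in D$ be positive, with $|r^2/n^2-1|<\eta\le1/4$. Then $\mathrm{Near}(x,r,\eta)$ holds in $\mathbb Q(x)$ for every real $x$.*

*Proof.* For Part 1, we have $r,\eta,q,\kappa\in K$. Hence $T$ is transcendental over $K$ and $K(x)=K(T)$. The equations are therefore identities between rational functions of $T$ with real coefficients.

Let $T\to\infty$. By Lemma 4.1, $\omega$ tends to a limit $\omega_\infty$, which is either $-1$ or $r^2/n^2-1$. Equation (3) gives $\omega_\infty^2/(1+\omega_\infty^2)\le\eta^2$, so $|\omega_\infty|\le2\eta\le1/2$. This excludes $-1$, and we obtain

$$|r/n-1|\le|r^2/n^2-1|\le2\eta .$$

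It follows that $n\le2r$ and $|r-n|\le4\eta r$.

For Part 2, regard $T$ as an indeterminate. Take $X=X_n$, $Y=Y_n$ and $\omega=r^2X_n/T-1$. The function $\omega^2/(1+\omega^2)$ is at most $1$ everywhere, and is below $\eta^2$ for $|T|\ge T_0$, for some $T_0$.

Choose $\kappa\in D$ with $\kappa\ge1+T_0^2$. The left side of (3) is then non-negative, and Pourchet's theorem provides $\sigma_1,\dots,\sigma_5\in\mathbb Q(T)$. Finally, choose $q\in D$ such that $x+q$ is not a pole of any of these finitely many functions, and evaluate them at $T=x+q$. ∎

**Lemma 4.3.** *For each positive integer $e$, let $U_e\subseteq\mathbb R^2$ be a union of open rational boxes that can be enumerated uniformly in $e$. There is a system $\mathrm{In}(e,u,x)$ with the following properties.*

1. *If $x$ is transcendental over $K$, $u\in K(x)$, and $\mathrm{In}(e,u,x)$ holds in $K(x)$, then $(u,x)\in U_e$.*
2. *If $(u,x)\in U_e$, then $\mathrm{In}(e,u,x)$ holds in $\mathbb Q(u,x)$.*

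*Proof.* For positive integers $\nu_1,\dots,\nu_5$, consider the open square given by

$$|\nu_5u-\nu_1+\nu_2|<1,\qquad|\nu_5x-\nu_3+\nu_4|<1.\tag{4}$$

The squares contained in one of the enumerated boxes cover $U_e$, and the corresponding tuples $(e,\nu_1,\dots,\nu_5)$ form a recursively enumerable set. Let $Q(e,\nu_1,\dots,\nu_l)$ be an integer polynomial whose positive integer zeros project onto this set.

Let $O(e,u,x,\nu)$ be the conjunction of (4) and $Q(e,\nu)^2<1$. It is an open condition on $\nu\in\mathbb R^l$. Moreover, $(u,x)\in U_e$ if and only if it holds at some vector of positive integers.

Let $\mathrm{In}(e,u,x)$ assert the existence of $\eta,r_1,\dots,r_l$ such that $\mathrm{Near}(x,r_i,\eta)$ holds for all $i$ and

$$\forall\nu\in\mathbb R^l\ \Big(\bigwedge_i|\nu_i-r_i|\le4\eta r_i\ \Rightarrow\ O(e,u,x,\nu)\Big).\tag{5}$$

Here (5) stands for a quantifier-free formula equivalent to it over $\mathbb R$.

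In Part 1, the box in (5) contains a vector of positive integers by Lemma 4.2(1). In Part 2, fix a vector $\nu$ of positive integers satisfying $O$. Choose a small positive $\eta\in D$, and positive $r_i\in D$ with $|r_i^2/\nu_i^2-1|<\eta$. As $\eta\to0$, the box in (5) shrinks to $\nu$. So (5) holds for small $\eta$, and Lemma 4.2(2) gives the remaining conditions. ∎

### 4.3 Encoding the Two Quantifiers over Sequences

Fix a relation $\Phi$ as in (2).

***Inputs as Lists of Challenges.*** To each finite sequence $\tau$ of natural numbers, we computably assign a non-empty open interval $I_\tau$ with endpoints in $D$. Start with any such interval $I_\emptyset\subseteq[0,1]$.

Given $I_\tau=(d,d')$, choose points $d=d_0<d_1<\cdots$ in $D$ that converge to $d'$ and have gaps at most $(d'-d)/2$. Put $I_{\tau j}=(d_j,d_{j+1})$.

Every $x\in I_\emptyset\setminus D$ then has a unique *address* $\gamma\in\mathbb N^{\mathbb N}$, with $x\in I_{\gamma|n}$ for all $n$. We read it as a finite list of sequences $\beta_0,\dots,\beta_k$, where

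$$k=\gamma(0),\qquad\beta_i(n)=\gamma\big(2+2(n(k+1)+i)\big).$$

**Lemma 4.4.** *Let $K\subseteq\mathbb R$ be a countable field. Every list $\beta_0,\dots,\beta_k$ is encoded by some $x\in I_\emptyset$ that is transcendental over $K$.*

*Proof.* For every $\gamma$, the closures of the intervals $I_{\gamma|n}$ meet in a single point $x_\gamma$. Intervals of the same level are disjoint, so the map $\gamma\mapsto x_\gamma$ is at most two-to-one.

The list does not constrain the odd positions of $\gamma$. It therefore gives uncountably many points $x_\gamma$, and one of them is transcendental over $K$. This point is not in $D$, so its address is $\gamma$. ∎

***Outputs as Answers.*** Identify a string $a\in\{0,1\}^n$ with the closed interval of reals that have a binary expansion starting with $0.a$. Let $U_e$ be the union of the following sets of pairs $(u,x)$:

- The set of all pairs with $x$ outside the closure of $I_\emptyset$.
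- All boxes $J\times I_\tau$, with $J$ an open rational interval, for which there is an $n$ with two properties. First, $\tau$ is long enough to determine $k$ and $\beta_0|n,\dots,\beta_k|n$. Second, for every $a\in\{0,1\}^n$ meeting $J$ and every $i\le k$, some $n'\le n$ satisfies $\Phi(e,a|n',\beta_i|n')$.

These sets satisfy the hypothesis of Lemma 4.3. Define the system

$$\Theta(e,x):\qquad\mathrm{Const}(x)\ \vee\ \exists u,v\ \big(u^4+v^4=1\ \wedge\ u\ge0\ \wedge\ \mathrm{In}(e,u,x)\big).$$

The first disjunct handles the inputs in $D$, which need not have an address.

**Lemma 4.5.**

1. *If $W_e\ne\emptyset$, there is $c\in[0,1]^2$ such that $\Theta(e,x)$ holds in $\mathbb Q(c,x)$ for every $x\in[0,1]$. If, in addition, $\Phi$ is independent of $\alpha$, we can take $c=(0,1)$.*
2. *Let $K\subseteq\mathbb R$ be a finitely generated field. Suppose that $\Theta(e,x)$ holds in $K(x)$ for every $x\in[0,1]$ transcendental over $K$. Then some $u\in K\cap[0,1]$ has a binary expansion in $W_e$.*

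*Proof.* For Part 1, take $\alpha\in W_e$ and change its odd positions so that they alternate. Let $u$ be the real with expansion $\alpha$, which is not dyadic. Put $v=(1-u^4)^{1/4}$ and $c=(u,v)$.

If $x\in D$, then $\mathrm{Const}(x)$ holds. Otherwise, by Lemma 4.3(2), it suffices to show that $(u,x)\in U_e$. This is immediate outside the closure of $I_\emptyset$. In the remaining case, $x$ encodes a list $\beta_0,\dots,\beta_k$.

Since $\alpha\in W_e$, for each $i$ there is an $n_i$ with $\Phi(e,\alpha|n_i,\beta_i|n_i)$. Let $n$ be the largest of these. A small interval $J$ around $u$ meets only one string of length $n$, namely $\alpha|n$. Hence $J\times I_\tau\subseteq U_e$ for a long enough prefix $\tau$ of the address of $x$. If $\Phi$ is independent of $\alpha$, the same argument works for any $u$ and $J$, in particular for $u=0$.

For Part 2, note that the curve $u^4+v^4=1$ has genus three. By Faltings' theorem, its $K$-points with $u\ge0$ have only finitely many first coordinates $u_0,\dots,u_k$. These lie in $[0,1]$. Let $\alpha_i$ be a binary expansion of $u_i$.

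Suppose that no $\alpha_i$ belongs to $W_e$. For each $i$, choose $\beta_i$ such that $\Phi(e,\alpha_i|n,\beta_i|n)$ fails for all $n$. By Lemma 4.4, some $x$ that is transcendental over $K$ encodes $\beta_0,\dots,\beta_k$.

Since $x\notin K$, the system $\mathrm{Const}(x)$ fails in $K(x)$. So the second disjunct of $\Theta(e,x)$ holds, with some $u,v\in K(x)$. By Lüroth's theorem, $u=u_i$ for some $i$. By Lemma 4.3(1), the pair $(u_i,x)$ lies in one of the boxes $J\times I_\tau$ of $U_e$.

Let $n$ be the length associated with this box. Then $\tau$ is a prefix of the address of $x$, and the string $\alpha_i|n$ meets $J$. Therefore $\Phi(e,\alpha_i|n',\beta_i|n')$ holds for some $n'$. This contradicts the choice of $\beta_i$. ∎

### 4.4 Reduction to Almost Convex Specifications

**Lemma 4.6.** *From $e$, one can compute an almost convex specification $\mathcal S_e$, whose number of outputs does not depend on $e$, with the following properties.*

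1. *If $W_e\neq\emptyset$, then $\mathcal S_e$ is realized by a program whose variables stay in $[-1,1]$. If, in addition, $\Phi$ is independent of $\alpha$, its coefficients can be taken rational.*
2. *If $\mathcal S_e$ is realized by a program with coefficients $c$, possibly with division, then some $u\in\mathbb Q(c)\cap[0,1]$ has a binary expansion in $W_e$.*

*Proof.* We transform $\Theta$ in three steps.

*Step 1: A quadratic conjunction.* Put the quantifier-free part of $\Theta$ in disjunctive normal form, with atoms $g\ge0$ and $g>0$. Replace each atom $g>0$ by $z\ge0\wedge zg\ge1$, with $z$ fresh.

Remove the disjunction using variables $s_j$ with $s_j^2=s_j$ and $\sum s_j=1$. Each atom $g\ge0$ of the $j$-th disjunct becomes $s_jg\ge0$. Finally, introduce variables for intermediate products.

These changes preserve truth in every subfield of $\mathbb R$ containing $x$. We obtain a system of the form

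$$\exists z\ \Big(z_1=x\ \wedge\ z_2=e\ \wedge\ \bigwedge_j g_j(z)\ge0\Big),\tag{6}$$

where the $g_j$ have degree at most two and do not depend on $e$ or $x$.

*Step 2: Compactness.* Let $G_j(a,b)=b^2g_j(a/b)$, which is a quadratic form. Take outputs $y=(a,b,t)$, with each $a_i\in[-1,1]$ and $b,t\in[0,1]$, subject to

$$a_1=xb,\qquad a_2=eb,\qquad G_j(a,b)\ge0,\qquad -b\le x-t^2\le b.\tag{7}$$

The last condition is a closed substitute for $b>0$.

*Step 3: Convexity.* Let $B$ be a power of two that is at least the number of outputs so far. Add an output $w\in[0,1]$ and the inequalities

$$Bw-\|y\|_2^2\ge0,\qquad\|y\|_2^2-Bw\ge0.\tag{8}$$

Replace each inequality $g\ge0$ in (7) by $g+A\,(Bw-\|y\|_2^2)\ge0$, treating equations as pairs of inequalities. By (8), this does not change the solutions.

The part of $g$ that is quadratic in $y$ does not depend on $x$. So the new polynomials are concave in $(y,w)$ for a large enough integer $A$. Only the second inequality of (8) is not concave. This defines $\mathcal S_e$.

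To prove Part 1, take $c$ from Lemma 4.5(1), and let $x\in[0,1]$. System (6) has a solution of the form $z_i=P_i(c,x)/Q(c,x)$, with integer polynomials $P_i,Q$ and $Q(c,x)>0$.

Choose $N$ so that $2^{-N}P_i$ and $2^{-N}Q$ are small, and let $a_i$ and $b$ be their values at $(c,x)$. Since $b>0$, some dyadic $t\in[0,1]$ satisfies $|x-t^2|\le b$. The output $w=\|y\|_2^2/B$ is also the value of a small polynomial. Lemma 2.2(2) now provides the program.

To prove Part 2, let $K=\mathbb Q(c)$, and let $x\in[0,1]$ be transcendental over $K$. By Lemma 2.2(1), the outputs lie in $K(x)$. Since $x$ is not a square in $K(x)$, condition (7) forces $b>0$. Hence $z=a/b$ solves (6) in $K(x)$, and Lemma 4.5(2) applies. ∎

**Theorem 4.7 (Complexity).** *Under many-one reductions:*

1. *TFSP is Σ¹₂-complete.*
2. *TFSP for programs with rational coefficients is Π¹₁-complete.*

*Both problems are already hard for almost convex specifications with a fixed number of outputs. Both statements remain true if programs may divide, and if all program variables must stay in $[-1,1]$.*

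*Proof.* A program consists of a finite text and a finite tuple $c$ of reals. Consider the statement that, on input $x$, it stops within $t$ steps with a correct output. In each variant, this is a Boolean combination of polynomial inequalities in $(c,x)$ that can be computed from the text, the specification and $t$. It is therefore arithmetical in $(c,x)$.

Realizability has the form

$$\exists\,\text{text}\ \exists c\ \forall x\ \exists t\ (\text{arithmetical}),$$

so it is Σ¹₂. If $c$ is rational, the first two quantifiers range over integers, and the statement is Π¹₁.

For hardness, apply Lemma 4.6 to the normal form of a Σ¹₂-complete set. Then $\mathcal S_e$ is realizable, in each variant, if and only if $W_e\ne\emptyset$. For Part 2, use the normal form of a Π¹₁-complete set, in which $\Phi$ is independent of $\alpha$. ∎

**Corollary 4.8.** *There is a realizable almost convex specification with the following property. For every program that realizes it, even with division, the set of true sentences of first-order arithmetic is computable from the binary expansions of the program's coefficients.*

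*Proof.* The set of true sentences of arithmetic is the unique set satisfying Tarski's recursive truth conditions. These conditions are arithmetical, and hence Π¹₁. So there is a decidable $\Phi$ for which $W_1$ consists exactly of the sequences whose even positions list this set.

By Lemma 4.6(1), $\mathcal S_1$ is realizable. If a program with coefficients $c$ realizes it, then by Lemma 4.6(2) some $u\in\mathbb Q(c)$ has a binary expansion in $W_1$. Since $u$ is a rational function of $c$, this expansion is computable from $c$. ∎
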